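\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep,leftmargin=*}
\usepackage[noadjust]{cite}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KInf}{\mathcal{K}_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ramp}{\mathsf{Ramp}}
\newcommand{\Payload}{\mathsf{Payload}}
\newcommand{\Alarm}{\mathsf{Alarm}}
\newcommand{\Code}{\mathsf{Code}}

\title{\LARGE\bf Self-synchronizing input-to-state stabilization of linear systems under data-rate constraints and adversarial symbol errors}
\author{Claude}
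\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a known, stabilizable, continuous-time linear system with unconstrained inputs, whose sampled state is reported to the controller by one of $M$ symbols per sampling period.
An adversary alters symbols at an average rate of at most $p$, in bursts of finite but unknown size.
No bound on the disturbance is known, and there is no link from the controller to the sensor.
We prove that input-to-state stability (ISS) with exponentially decaying transients can be achieved if $p<1/2$ and the entropy of the system per sample is below the Shannon capacity of the $M$-ary symmetric channel with error probability $p$.
Both conditions are necessary unless the open-loop system is asymptotically stable.
The strategy is deterministic and time-invariant, and it recovers from arbitrary initial contents of the memories of the sensor and the controller.
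Its gain is of power type in the disturbance and exponential in the burst size.
\end{abstract}

\section{Introduction}\label{sec:intro}
The data rate that a feedback loop needs is a basic quantity in networked control; see the survey \cite{NFZE}.
For a linear system and an error-free channel, the critical rate is the sum of the positive real parts of the open-loop eigenvalues \cite{HOV,TM}.

The usual way to approach this limit is dynamic quantization \cite{BL,HOV,TM}, in which the sensor and the controller each keep a copy of a changing quantization range.
If the size of the disturbance is unknown, then the range must be able to expand as well as contract.
Input-to-state stability (ISS) \cite{Sontag} was obtained along these lines in \cite{LN}, and at rates arbitrarily close to the minimum in \cite{SL}.
Zamani and Yang \cite{ZY} recently gave a simpler design, which computes a disturbance estimate from the quantization parameters.
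These analyses require the two copies of the range to agree at all times, so the devices must start from the same data and every symbol must arrive intact.
The robustness that they establish therefore covers the plant but not the mechanism that controls it.
Mismatched initialization is examined in \cite{KN} for an error-free channel.

Once symbols can be altered, the sensor no longer knows what the controller has received.
One remedy is a noiseless link in the reverse direction, as in \cite{Yuksel}.
Another is to let the controller report the received symbols by moving the plant \cite{SM,MS}.
The result closest to ours is due to Saberi, Farokhi, and Nair \cite{SFN}.
For a known disturbance bound and a known finite-state set of additive error sequences, they show that bounded stabilization is governed by the zero-error feedback capacity.
This capacity is either zero or the logarithm of the alphabet size minus the topological entropy of the errors.
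Signaling through the plant depends on the disturbance bound, because the signal has to dominate the disturbance.
If no bound is known, then the disturbance can forge messages from the controller while the channel forges messages from the sensor.
Neither device then has a reliable way to learn what the other one believes.

This paper determines when ISS is possible in that situation.
We allow a completely unknown disturbance, adversarial symbol errors of average rate $p$ with bursts of unknown size, and arbitrary initial memories in both devices.
There is no reverse link, shared randomness, or shared count of the samples.
For $p<1/2$, the threshold for ISS with exponential transients is exactly the Shannon capacity of the symmetric channel with error probability $p$.
For $p\ge1/2$, it is zero.
The matching converse holds even with a reverse link, synchronized devices, and no disturbance, so doing without all three costs no data rate.
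The case $p=0$ gives the ISS property of \cite{ZY} with the smallest alphabet that permits exponential transients, and adds recovery from any finite number of errors.
We assume that the model is known, that the full state is sampled, and that the input can be shaped freely between samples.

The design has three parts.
First, one integer determines the quantization radius, the amplitude of the signals sent through the plant, and the code length.
It thus estimates the disturbance and the burst size together, and the controller never has to decide which of the two caused a failure.
This extends the principle of \cite{ZY} that such estimates should come from the quantization parameters.
Second, a feedback code keeps the received stream far from the all-zero stream at no loss in rate.
A sensor that has lost contact sends zeros, and the adversary can conceal this only for a limited time.
Third, near the origin the controller stops signaling and the sensor sends self-contained packets.
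This yields ISS rather than practical ISS.

Several tools are borrowed.
Besides signaling through the plant \cite{SM,MS}, we use random list codes \cite{Elias} and the resolution of a list by feedback \cite{Ahlswede}.
Special protection of one message over a random channel is studied in \cite{BNZ} and applied to quantizer overflow in \cite{Yuksel}.
Coding over several samples to avoid a dedicated overflow symbol appears in \cite{KPRS}.
Recovery from arbitrary memory contents is the requirement of self-stabilization in \cite{Dijkstra}.

Section~\ref{sec:pre} specifies the system and the channel, and Section~\ref{sec:main} states the results.
The strategy is given in Section~\ref{sec:strat}, and its quantizers and codes are constructed in Section~\ref{sec:codes}.
Section~\ref{sec:proof} proves the results from a sequence of lemmas.
Section~\ref{sec:ex} evaluates the threshold for an example, and Section~\ref{sec:end} lists open questions.

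\emph{Notation:}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.
For a signal or a sequence, $\|\cdot\|$ is the (essential) supremum of the norm over all times.
The class $\KInf$ consists of the continuous, strictly increasing, unbounded functions on $\R_{\ge0}$ that vanish at $0$.
The letter $c$ denotes a positive constant that may change from line to line and depends only on the system, the sampling period, $M$, $p$, and the design parameters.

\section{Problem formulation}\label{sec:pre}

\subsection{System definition}
The plant is
\begin{equation}\label{eq:lin}
	\dot x=Ax+Bu+Dd,\qquad x(0)=x_0,
\end{equation}
with state $x\in\R^{n_x}$, control input $u\in\R^{n_u}$, and a measurable, locally essentially bounded disturbance $d$.
If $A$ is Hurwitz, then $u\equiv0$ gives ISS without communication.
We therefore assume throughout that $A$ is not Hurwitz.

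\begin{ass}[Stabilizability]\label{ass:stab}
The pair $(A,B)$ is stabilizable.
\end{ass}

\subsection{Information structure}
Fix a sampling period $\tau_s>0$ and an alphabet $\cA=\{0,\ldots,M-1\}$ with $M\ge2$.
At $t_k=k\tau_s$, $k\ge0$, the sensor measures $x(t_k)+v_k$, where $v_k$ is unknown measurement noise.
For $k\ge1$, it sends a symbol $i_k\in\cA$, and the controller receives a symbol $o_k\in\cA$.
In a \emph{strategy}, $i_k$ is a function of the initial memory of the sensor and the measurements up to $t_k$.
The input on $[t_k,t_{k+1})$ is a function of the initial memory of the controller and of $o_1,\ldots,o_k$.

An \emph{error} occurs at $t_k$ if $o_k\ne i_k$.
Neither device is notified of errors, and their times and values may be chosen with full knowledge of the closed loop.
Let $N(l,k)$ be the number of errors at $t_{l+1},\ldots,t_k$.
For a given rate $p\in[0,1)$, the \emph{burst size} of the error sequence is
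\begin{equation}\label{eq:burst}
	b:=\sup_{0\le l\le k}\bigl(N(l,k)-p\,(k-l)\bigr).
\end{equation}
Thus $b=0$ if there are no errors, and $b\ge1-p$ otherwise.
A constraint of the same form is used for denial-of-service attacks in \cite{DT}.
The designer knows $p$, but knows no bound on $b$, $\|d\|$, $\|v\|$, or $|x_0|$.

The entropy of the system per sample is
\[
	h:=\tau_s\sum_{j=1}^{n_x}\max\{\operatorname{Re}\lambda_j(A),0\},
\]
where the eigenvalues $\lambda_j(A)$ are counted with multiplicity.
Define
\[
	C(p):=\begin{cases}
		\ln M+(1-p)\ln(1-p)+p\ln\dfrac{p}{M-1},&0\le p<1/2,\\
		0,&1/2\le p<1,
	\end{cases}
\]
with $0\ln0:=0$.
For $p<1/2$, this is the Shannon capacity, in nats, of the $M$-ary symmetric channel with error probability $p$.

\begin{ass}[Data rate]\label{ass:rate}
The inequality $h<C(p)$ holds. In particular, $p<1/2$.
\end{ass}

For $p=0$, Assumption~\ref{ass:rate} reads $M>e^h$.
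It is implied by the condition of \cite{ZY}, which uses $N^{n_x}+2$ symbols for an integer $N>\max\{1,\|e^{A\tau_s}\|_\infty\}$.

\section{Main results}\label{sec:main}
In the strategy below, the sensor stores its latest measurement.
All other memory in either device takes values in a countable set, and the update rules do not depend on $k$.
The memory of the controller includes a nonnegative integer, called the \emph{level}, whose initial value is denoted by $\ell_0$.
One pair of initial memories is called \emph{nominal}.
We set $\mu_0:=0$ for the nominal pair and $\mu_0:=e^{\ell_0}$ for every other pair.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:stab} and~\ref{ass:rate} hold.
Then there are a deterministic time-invariant strategy and constants $c,\lambda>0$ and $\theta\ge1$ with the following property.
For all initial states, initial memories, disturbances, measurement noises, and error sequences,
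\begin{equation}\label{eq:iss}
	|x(t)|\le\gamma\Bigl(e^{-\lambda t}(|x_0|+\mu_0)+\|d\|+\|v\|+e^b-1\Bigr)\qquad\forall\, t\ge0,
\end{equation}
where $\gamma(s):=c\,(s^{1/\theta}+s^\theta)$.
\end{thm}

Since the initial memories are arbitrary, \eqref{eq:iss} can be applied from any sampling time.
Hence
\begin{equation}\label{eq:ag}
	\limsup_{t\to\infty}|x(t)|\le\gamma\Bigl(\limsup_{t\to\infty}|d(t)|+\limsup_{k\to\infty}|v_k|+e^{b_\infty}-1\Bigr),
\end{equation}
where $b_\infty$ is the limit, as $k\to\infty$, of the burst size of the errors after $t_k$, and the upper limit of $|d(t)|$ is the essential one.
In particular, finitely many symbol errors or memory corruptions do not affect the asymptotic bound.
For $\mu_0=b=0$ and $v\equiv0$, the estimates \eqref{eq:iss} and \eqref{eq:ag} give the two bounds of \cite[Theorem~1]{ZY}.
A linear gain cannot be expected even without errors \cite{Martins}, and we do not optimize $\theta$.

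The next theorem shows that Assumption~\ref{ass:rate} cannot be weakened.

\begin{thm}\label{thm:conv}
Let $d\equiv0$ and $v\equiv0$, and consider any strategy with fixed initial memories.
The sensor may also be given $o_1,\ldots,o_{k-1}$ before it chooses $i_k$.
\begin{enumerate}[a)]
\item If $h\ge C(p)$, then \eqref{eq:iss} does not hold for any $\lambda>0$ and $\gamma\in\KInf$.
\item If $h>C(p)$, then there is a finite $b_0$ such that the solutions with $|x_0|\le1$ and $b\le b_0$ are not uniformly bounded.
\item For every $b_0\ge0$, some solution with $|x_0|\le1$ and $b\le b_0$ satisfies $|x(b_0\tau_s)|\ge\|e^{Ab_0\tau_s}\|$.
\end{enumerate}
\end{thm}

By part c), the dependence on $b$ must be at least exponential whenever $h>0$.
Independent random errors have infinite burst size almost surely, but the same strategy handles them as well.

\begin{cor}\label{cor:random}
Suppose that Assumptions~\ref{ass:stab} and~\ref{ass:rate} hold, and that errors occur independently with probability $p_0<p$.
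Then there is a $\kappa>0$ such that the strategy of Theorem~\ref{thm:main} yields $\sup_{t\ge0}\mathbb{E}|x(t)|^\kappa<\infty$ for every initial state and pair of initial memories, and for all $d$ and $v$ that are bounded by some deterministic constant.
\end{cor}

By continuity, a suitable $p$ exists whenever $h<C(p_0)$.
A moment of the state can thus be kept bounded at every entropy below the Shannon capacity, without a reverse link or a known disturbance bound.

\section{Communication and control strategy}\label{sec:strat}
Let $X$ be the invariant subspace of $A$ associated with the eigenvalues that have nonnegative real parts.
Let $n:=\dim X\ge1$, let $\Pi$ be the spectral projection onto $X$, and let $F:=e^{A\tau_s}|_X$, so that $\det F=e^h$.
By Assumption~\ref{ass:stab}, the pair $(A|_X,\Pi B)$ is controllable.
The controller can therefore add any vector $g_k\in X$ to $\Pi x(t_k)$ by an input on $[t_{k-1},t_k)$ that is linear in $g_k$ and bounded by $c|g_k|$.
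It chooses $g_k$ at $t_{k-1}$.
The sensor uses only $y_k:=\Pi(x(t_k)+v_k)$, which satisfies
\begin{equation}\label{eq:sampled}
	y_k=Fy_{k-1}+g_k+w_k,\qquad |w_k|\le\bar w:=c\,(\|d\|+\|v\|).
\end{equation}
It stores $y_{k-1}$ and computes the \emph{innovation} $\iota_k:=y_k-Fy_{k-1}=g_k+w_k$.

For each sufficiently large integer $T$, the strategy uses two objects.
\begin{itemize}
\item A finite subset $\cQ_T$ of the closed unit ball of $X$. For $y\in X$, let $q_T(y)$ be a point $q\in\cQ_T$ that minimizes $|F^T(y-q)|$.
\item A feedback code of length $T-2$ with message set $\cQ_T$. Given the message $q$ and the word $o$ received so far, the encoder sends the symbol $f_T(q,o)$. The decoder either maps a word of length $T-2$ to a point of $\cQ_T$ or rejects it.
\end{itemize}
These objects, the positive integers $m,Q,L$, and the positive numbers $\varepsilon,r,\zeta,\Gamma$ that appear below are specified in Section~\ref{sec:codes}.

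The controller divides time into \emph{blocks}.
A block of level $\ell$ has length and radius
\[
	T_\ell:=L+\ell,\qquad E_\ell:=4^{Q\ell}.
\]
If it starts at $t_s$, then it comprises the inputs $g_k$ and the symbols $o_k$ with $s<k\le s+T_\ell$.
Each block is either accepted or rejected, and the next level is
\begin{equation}\label{eq:level}
	\ell^+:=\begin{cases}
		\max\{\ell-\lceil\zeta T_\ell\rceil,0\}&\text{if the block is accepted},\\
		\ell+T_\ell&\text{if it is rejected}.
	\end{cases}
\end{equation}
A block is \emph{passive} if $\ell=0$ and \emph{active} otherwise.
A maximal string of consecutive blocks of one kind is a \emph{stage}.

The sensor is not told the level or the block boundaries.
Its discrete state has one of four forms: $\Ramp$, $\Payload$, $\Alarm$, or $\Code$.
It follows the rules of Section~\ref{ssec:active} when it reads a command in the innovation, and those of Section~\ref{ssec:passive} otherwise.

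\subsection{Passive stages}\label{ssec:passive}
Let $\cW$ be the set of words of length $m$ that begin and end with $0$ and contain at least $m/2-1$ nonzero symbols.
For $\nu\ge m$, a \emph{payload of order $\nu$} is a concatenation of $\nu$ words from $\cW$.
Fix a map from these payloads onto $\cQ_{m\nu+1}$; a payload \emph{represents} its image.
A \emph{packet of order $\nu$} is a maximal run of $\nu$ ones followed by a payload of order $\nu$.
A payload contains no run of $m$ ones, so a word can end with at most one packet.

If the sensor reads no command at $t_k$, then it acts as follows.
\begin{enumerate}[label=(P\arabic*)]
\item In state $\Ramp(\nu)$, where $\nu\ge0$, it tests whether $|y_k|\le r^{\nu+1}$.
If so, it sends $1$ and enters $\Ramp(\nu+1)$.
If not, and $\nu<m$, it sends $0$ and enters $\Alarm$.
If not, and $\nu\ge m$, it picks a payload $z$ of order $\nu$ that represents $q_{m\nu+1}(y_{k-1}/r^\nu)$, enters $\Payload(\nu,z)$, and applies (P2) at once.
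\item In state $\Payload(\nu,z)$, where $z$ is a nonempty suffix of a payload of order $\nu$, it tests whether $|y_k|\le r^{\nu/2}$.
If so, it sends and deletes the first symbol of $z$, and enters $\Ramp(0)$ if nothing is left.
If not, it \emph{aborts}: it sends $0$ and enters $\Ramp(0)$.
\item In state $\Alarm$ or in a $\Code$ state, it sends $0$ and enters $\Alarm$.
\end{enumerate}

The controller keeps the symbols of the current passive stage in a \emph{buffer}, which is emptied by every active block.
If its level is $0$ after $t_k$ and the buffer ends with a packet of order $\nu$ that represents $q$, then it applies
\begin{equation}\label{eq:kick}
	g_{k+1}=-r^\nu F^{m\nu+1}q.
\end{equation}
All other inputs in passive blocks are zero.
A passive block is accepted if at least $(p+2\varepsilon)L$ of its received symbols are nonzero, and it is rejected otherwise.

\subsection{Active stages}\label{ssec:active}
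A \emph{command} is a pair $(\ell,\sigma)$ of integers with $\ell\ge1$ and $0\le\sigma\le M+1$.
It is an \emph{echo} of the symbol $\sigma$ if $\sigma<M$, a \emph{start} if $\sigma=M$, and a \emph{stop} if $\sigma=M+1$.
The controller issues it by taking $g_k$ to be $4^{Q\ell+\sigma}$ times a fixed unit vector of $X$.
The sensor \emph{reads} the command $(\ell,\sigma)$ at $t_k$ if
\[
	\tfrac12\,4^{Q\ell+\sigma}\le|\iota_k|<2\cdot4^{Q\ell+\sigma}.
\]
These intervals are disjoint, since we will have $Q\ge M+2$.

Consider an active block of level $\ell$ that starts at $t_s$, and write $T=T_\ell$.
All its commands have level $\ell$.
The input $g_{s+1}$ is a start, $g_{s+t}$ is an echo of $o_{s+t-1}$ for $2\le t\le T-2$, and $g_{s+T}$ is a stop.
At $t_{s+T-2}$, the controller decodes the word $o_{s+1}\cdots o_{s+T-2}$.
If the decoder returns a point $\hat q$, then the block is accepted.
Otherwise, the block is rejected and $\hat q:=0$.
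The remaining input $g_{s+T-1}$ is determined by
\begin{equation}\label{eq:corr}
	\sum_{t=1}^{T}F^{T-t}g_{s+t}=-E_\ell F^T\hat q.
\end{equation}
It removes both the estimated state and the accumulated effect of the commands.

If the sensor reads a command $(\ell,\sigma)$ at $t_k$, then it acts as follows.
\begin{enumerate}[label=(A\arabic*)]
\item On a stop, it sends $0$ and enters $\Ramp(0)$.
\item On a start, if $|y_{k-1}|\le E_\ell$ and $|y_k|\le\Gamma E_\ell^2$, it enters $\Code(\ell,q,o)$, where $q=q_{T_\ell}(y_{k-1}/E_\ell)$ and $o$ is the empty word.
It sends $f_{T_\ell}(q,o)$.
\item On an echo, if its state is $\Code(\ell,q,o)$ with the same $\ell$, the word $o$ is shorter than $T_\ell-3$, and $|y_k|\le\Gamma E_\ell^2$, it appends $\sigma$ to $o$ and then sends $f_{T_\ell}(q,o)$.
\item In all other cases, it sends $0$ and enters $\Alarm$.
\end{enumerate}

The memory of the controller consists of the level, the word received so far in the current block, and the buffer.
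The commands in \eqref{eq:corr} are computed from the stored word, so every memory content determines an input.
The block in progress at $t=0$ may be incomplete; all later blocks are \emph{complete}.
In the nominal pair of memories, the sensor is in $\Ramp(0)$, the level is $0$, and both words stored by the controller are empty.

\section{Construction of the quantizers and codes}\label{sec:codes}
Define $a>1$ by $e^a:=2+\|F\|+\|F^{-1}\|$.
If $|\iota_k|\le G$ for $l<k\le l+t$, then iterating \eqref{eq:sampled} forward and backward gives
\begin{equation}\label{eq:growth}
	e^{-at}(|y_l|+G)\le|y_{l+t}|+G\le e^{at}(|y_l|+G).
\end{equation}
Fix a number $R$ with $h<R<C(p)$.

\subsection{Quantizers}
The first lemma is a standard volume estimate.

\begin{lem}\label{lem:cover}
There is an $\alpha\in(0,a]$ such that, for all sufficiently large $T$, the set $\cQ_T$ can be chosen to have at most $e^{RT}$ points and to satisfy
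\[
	|F^T(y-q_T(y))|\le e^{-\alpha T}\qquad\text{whenever }|y|\le1.
\]
\end{lem}
\begin{proof}
Take $\alpha\in(0,a]$ with $h+n\alpha<R$.
All eigenvalues of $F$ have modulus at least $1$.
Hence the ellipsoid $\mathcal{E}:=\{y:|F^Ty|\le e^{-\alpha T}\}$ lies in the unit ball for large $T$.
Let $\cQ_T$ be a maximal subset of the unit ball in which no two distinct points differ by an element of $\mathcal{E}$.
Maximality gives the error bound.
The sets $q+\frac12\mathcal{E}$, $q\in\cQ_T$, are disjoint and lie in the ball of radius $3/2$.
There are thus at most $3^ne^{(h+n\alpha)T}$ of them, which is at most $e^{RT}$ for large $T$.
\end{proof}

\subsection{Feedback codes}
The code has to correct errors, and it has to reject every word that is close to the all-zero word.
For $M=2$ and $p>1/4$, these requirements conflict if codewords have equally many zeros and ones, since the adversary can spend all its errors on creating zeros.
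We therefore use feedback to make zeros rarer in the transmitted stream whenever they become too frequent in the received one.
The proof shows that this costs an arbitrarily small amount of rate.

\begin{lem}\label{lem:code}
There is an $\varepsilon>0$ with $p+2\varepsilon<1/2$ such that, for all sufficiently large $T$, some feedback code of length $T-2$ with message set $\cQ_T$ has the following properties.
\begin{enumerate}[a)]
\item If the message $q$ is sent with correct feedback and the errors have burst size at most $\varepsilon T$, then the decoder returns $q$.
\item The decoder rejects every word with fewer than $(p+2\varepsilon)T$ nonzero symbols.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $p_1\in(p,1/2)$ with $C(p_1)>R$.
Then choose $\eta\in(0,1)$ and positive integers $I,J$ such that
\[
	(1-\eta)\bigl(C(p_1)-1/I\bigr)\ge R+\eta,\qquad (1-\eta)/2>p,\qquad \eta J>\ln M.
\]
Finally, choose $\varepsilon>0$ such that
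\begin{equation}\label{eq:eps}
	\varepsilon\le(p_1-p)(1-\eta),\qquad \varepsilon<(1/2-p)\,\eta/J,\qquad 3\varepsilon<(1-\eta)/2-p.
\end{equation}
The first $T_1:=\lceil(1-\eta)T\rceil$ symbols confine the message to a short list, and the remaining ones select an entry of the list.
Within this proof, $T_1$ and $T_2$ denote lengths of parts of the code.

\emph{Step 1: the input distribution.}
Put $\chi(0):=1$ and $\chi(o):=-1$ for $o\ne0$.
For a received word $o_1o_2\cdots$, define
\[
	\Delta_0:=0,\qquad \Delta_t:=\max\{\Delta_{t-1}+\chi(o_t),0\},\qquad s_t:=\min\{\Delta_{t-1}/I,1\}.
\]
Let $\Psi(\Delta):=\sum_{0\le j<\Delta}\min\{j/I,1\}$.
Checking upward and downward steps separately gives $s_t\chi(o_t)\ge\Psi(\Delta_t)-\Psi(\Delta_{t-1})-1/I$.
Hence every word satisfies
\begin{equation}\label{eq:telescope}
	\sum_{t=1}^{T_1}s_t\chi(o_t)\ge-T_1/I.
\end{equation}
For $s\in[0,1]$, let $P_s$ be the distribution on $\cA$ with
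\[
	P_s(0)=\frac{1-s}{M},\qquad P_s(i)=\frac1M\Bigl(1+\frac{s}{M-1}\Bigr)\quad\text{for }i\ne0.
\]
For each message $q$ and each word $o_1\cdots o_{t-1}$ with $t\le T_1$, draw $f_T(q,o_1\cdots o_{t-1})$ independently from $P_{s_t}$.

\emph{Step 2: the lists are short.}
Fix $o\in\cA^{T_1}$, and let $N_q(o)$ be the number of $t\le T_1$ with $f_T(q,o_1\cdots o_{t-1})\ne o_t$.
The \emph{list} of $o$ is the set of messages with $N_q(o)\le p_1T_1$.
Put
\[
	\omega:=\frac{p_1}{(1-p_1)(M-1)},\qquad \rho:=\frac{1+(M-1)\omega}{M},\qquad \beta:=\frac{1-\omega}{M\rho}.
\]
Then $\omega,\beta\in(0,1)$ and $\rho\,\omega^{-p_1}=e^{-C(p_1)}$.
The quantity $\omega+(1-\omega)P_s(i)$ equals $\rho(1-\beta s)$ for $i=0$ and $\rho(1+\beta s/(M-1))$ otherwise.
In both cases it is at most $\rho e^{-\beta s\chi(i)}$.
By \eqref{eq:telescope},
\[
	\mathbb{E}\,\omega^{N_q(o)}=\prod_{t=1}^{T_1}\bigl(\omega+(1-\omega)P_{s_t}(o_t)\bigr)\le\rho^{T_1}e^{T_1/I}.
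\]
By Markov's inequality, $q$ belongs to the list of $o$ with probability at most $e^{-(C(p_1)-1/I)T_1}\le e^{-(R+\eta)T}$.
These events are independent for different $q$.
The probability that some word has $J$ or more messages in its list is thus at most $M^Te^{-\eta JT}<1$.
Fix an outcome of positive probability in which every list has fewer than $J$ entries, and order each list.

\emph{Step 3: selecting an entry.}
The remaining positions contain $J$ disjoint segments of length $T_2:=\lfloor(\eta T-3)/J\rfloor$.
The encoder knows the list from the feedback.
If its message is the $j$th entry, then it sends ones in the $j$th segment.
It sends zeros in all other remaining positions.
The decoder returns the $j$th entry if this entry exists, the $j$th segment is the only one with a strict majority of ones, and the whole word has at least $(p+2\varepsilon)T$ nonzero symbols.
Otherwise, it rejects the word.
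This gives b).

\emph{Step 4: correct decoding.}
Suppose that the burst size is at most $\varepsilon T$.
By \eqref{eq:eps}, the first part contains at most $pT_1+\varepsilon T\le p_1T_1$ errors, so the message is in the list.
For large $T$, each segment contains at most $pT_2+\varepsilon T<T_2/2$ errors, so the correct segment is identified.

It remains to count the nonzero symbols.
Let $l\le T_1$ be the last index with $\Delta_l\le I$.
For $l<t\le T_1$, we have $\Delta_{t-1}\ge I$, so $s_t=1$ and the transmitted symbol is nonzero.
Every zero received at such a time is an error, and therefore
\[
	\Delta_{T_1}\le I+2\bigl(p\,(T_1-l)+\varepsilon T\bigr)-(T_1-l)\le I+2\varepsilon T.
\]
Since $\sum_{t\le T_1}\chi(o_t)\le\Delta_{T_1}$, at least $(T_1-I-2\varepsilon T)/2$ received symbols are nonzero.
By \eqref{eq:eps}, this is at least $(p+2\varepsilon)T$ for large $T$.
\end{proof}

The bound on the burst size matters in part a).
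If $pT$ errors could be placed anywhere in the word, then no binary feedback code of positive rate would exist for $p>1/3$ \cite{Berlekamp}.

\subsection{Design parameters}
Let $T^*\ge4$ be such that Lemmas~\ref{lem:cover} and~\ref{lem:code} hold for all $T\ge T^*$.
First, choose an integer $m\ge T^*$ such that
\begin{equation}\label{eq:m}
	\alpha m\ge5a+2,\qquad \tfrac12M^{m-2}\ge e^{R(m+1)},\qquad \tfrac12-\tfrac1m>p+2\varepsilon.
\end{equation}
This is possible because $R<\ln M$.
At least half of all words of length $m-2$ have $m/2-1$ or more nonzero symbols, so $\cW$ has at least $\frac12M^{m-2}$ elements.
Hence there are enough payloads of order $\nu$ to represent all points of $\cQ_{m\nu+1}$.
Set
\[
	r:=e^{-4am},\qquad \delta:=e^{-am}r^m,\qquad \delta_1:=e^{-a}\delta/2.
\]
Next, choose an integer $Q\ge M+2$ and then a number $\zeta>0$ such that
\begin{equation}\label{eq:Q}
	4^Q\ge e^{4a},\qquad 2\zeta\le\varepsilon,\qquad 4^{2Q\zeta}\le e^{\alpha/2}.
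\end{equation}
Finally, choose an integer $L\ge T^*$ such that
\begin{equation}\label{eq:L}
	\zeta L\ge1,\qquad 2e^{-\alpha L/2}\le\delta_1,\qquad \bigl(\tfrac12-\tfrac1m\bigr)(L-4m)\ge(p+2\varepsilon)L,
\end{equation}
and set $\Gamma:=e^{aL}(1+4^Q)$.

These choices give $\lceil\zeta T_\ell\rceil\le2\zeta T_\ell$ and $e^{aT_\ell}(1+4^Q)E_\ell\le\Gamma E_\ell^2$.
The input \eqref{eq:kick} satisfies
\begin{equation}\label{eq:kick-bnd}
	|g_{k+1}|\le e^{2am\nu}r^\nu=r^{\nu/2}\le e^{-a(m+1)\nu}.
\end{equation}
Commands of level $\ell$ have norm at most $4^{Q-1}E_\ell$.
Solving \eqref{eq:corr} for $g_{s+T-1}$ then shows that every input in a block of level $\ell\ge0$, complete or not, satisfies
\begin{equation}\label{eq:g-bnd}
	|g_k|\le e^a\Gamma E_\ell^2.
\end{equation}

\section{Stability analysis}\label{sec:proof}
Sections~\ref{ssec:proof-active} and~\ref{ssec:proof-passive} state the lemmas that we need, and Appendix~\ref{appx} proves them.
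The results of Section~\ref{sec:main} are then derived in Sections~\ref{ssec:proof-main}--\ref{ssec:proof-cor}.
For Theorem~\ref{thm:main}, we may assume that $b$ and $\bar w$ are finite.

\subsection{Active stages}\label{ssec:proof-active}
Let $\ell^*$ be the smallest integer $\ell\ge1$ such that
\begin{equation}\label{eq:safe}
	b\le\varepsilon T_\ell,\qquad \bar w\le e^{2a(\ell-L)}.
\end{equation}
This level is unknown to both devices. It satisfies
\begin{equation}\label{eq:S}
	S/c\le\ell^*\le cS,\qquad S:=1+b+\ln(1+\bar w).
\end{equation}
At and above $\ell^*$, communication works in both directions, whatever the state of the sensor.

\begin{lem}\label{lem:safe}
Consider a complete block of level $\ell\ge\ell^*$ and length $T$ that starts at $t_s$.
The sensor enters $\Ramp(0)$ at $t_{s+T}$, and the following statements hold.
\begin{enumerate}[a)]
\item If $|y_s|\le E_\ell$, then the block is accepted and $|y_{s+T}|\le\delta_1E_{\ell^+}$.
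\item If $|y_s|>E_\ell$, then the block is rejected and $|y_{s+T}|/E_{\ell^+}\le e^{-2aT}|y_s|/E_\ell$.
\end{enumerate}
\end{lem}

We call the block \emph{stabilizing} in case a) and \emph{searching} in case b).
Below $\ell^*$, both the commands and the codewords may be forged.
The next lemma shows that a large state nevertheless cannot stay hidden for long.

\begin{lem}\label{lem:lost}
There is a constant $c_0\ge Q\ln4+1$ with the following property.
Call a complete block that starts at $t_s$ \emph{lost} if its level is below $\ell^*$ and $\ln(1+|y_s|)>c_0\ell^*$.
Then every string of consecutive lost blocks has total length at most $c\,\ell^*$, and $\ln(1+|y_k|)$ increases by at most $c\,\ell^*$ along it.
\end{lem}

Let $\ell_k$ be the level on $[t_k,t_{k+1})$, and define
\[
	Z_k:=\ell_k+\ln(1+|y_k|).
\]

\begin{lem}\label{lem:coarse}
There is a constant $c_1\ge1$ such that, for all initial memories,
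\begin{align}
	Z_k&\le c_1(Z_0+\ell^*)&&\forall\, k\ge0,\label{eq:coarse1}\\
	Z_k&\le c_1\ell^*&&\forall\, k\ge c_1(Z_0+\ell^*).\label{eq:coarse2}
\end{align}
Moreover, if a complete block of level at least $\ell^*$ starts at $t_s$, then a stabilizing block with $\ell^+<\ell^*$ ends within $c\,(Z_s+1)$ samples.
\end{lem}

\subsection{Passive stages}\label{ssec:proof-passive}
The \emph{passive loop} is the auxiliary closed loop in which there are no errors, the sensor uses only (P1)--(P3), and the level is held at $0$.
If $b=0$ and $\bar w\le1$, then \eqref{eq:kick-bnd} gives $|\iota_k|\le2$ in passive blocks, so no command is read.
The actual loop then agrees with the passive loop until a block is rejected.
All three lemmas of this subsection concern the passive loop.

An \emph{epoch} starts at index $k$ if, just before $t_k$, the sensor is in $\Ramp(0)$ and the buffer is empty or ends with $0$.
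Put $\lambda_0:=1/(m+1)$.

\begin{lem}\label{lem:clean}
The following holds for all sufficiently small $\bar w$.
Let an epoch start at $k_0$, and put $Y_0:=|y_{k_0}|+\bar w$.
If $Y_0\le\delta$, then the epoch begins with $m$ ones.
If the epoch begins with $m$ ones, then the sensor never enters $\Alarm$ afterward, and
\begin{equation}\label{eq:clean}
	|y_k|\le c\,\bigl(e^{-\lambda_0(k-k_0)}Y_0\bigr)^{1/4}+c\,\bar w^{1/16}\qquad\forall\, k\ge k_0.
\end{equation}
\end{lem}

If the memories are inconsistent, then the inconsistency either raises an alarm promptly or dies out.

\begin{lem}\label{lem:dirty}
There is a constant $K$ such that the following holds for all sufficiently small $\bar w$, all $y_0$, all sensor states, and all buffers.
Either the sensor is in $\Alarm$ after $t_K$, or it never enters $\Alarm$ and
\[
	|y_k|\le c\,e^{-\lambda_0k/4}+c\,\bar w^{1/16}\qquad\forall\, k\ge2.
\]
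\end{lem}

\begin{lem}\label{lem:balance}
If the sensor never enters $\Alarm$, then any $L$ consecutive transmitted symbols include at least $(p+2\varepsilon)L$ nonzero ones.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof-main}
We first prove the estimate for $y_k$.
For a small $\lambda_1\in(0,\lambda_0]$ to be chosen, write
\[
	\Omega_k:=e^{-\lambda_1k}(|y_0|+\mu_0)+\bar w+e^b-1.
\]
Our aim is to find a $\theta\ge16$ such that
\begin{equation}\label{eq:iss-y}
	|y_k|\le c\,\bigl(\Omega_k^{1/\theta}+\Omega_k^\theta\bigr)\qquad\forall\, k\ge0.
\end{equation}

\paragraph{Large signals:}
Put $P:=\ln(1+|y_0|+\mu_0)$, so that $Z_0\le2P$.
By Lemma~\ref{lem:coarse} and \eqref{eq:S}, there is a constant $c_2$ such that $Z_k\le c_2(P+S)$ for all $k$, and $Z_k\le c_2S$ for $k\ge c_2(P+S)$.
Take $\lambda_1\le1/(4c_2)$.
If $P\le S$ or $k\ge c_2(P+S)$, then $Z_k\le2c_2S$.
Otherwise $k<2c_2P$, so $Z_k\le2c_2P\le4c_2(P-\lambda_1k)$.
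Since $e^S\le e\,(1+\Omega_k)^2$ and $e^{P-\lambda_1k}\le1+\Omega_k$, there is a $\theta\ge16$ such that
\begin{equation}\label{eq:large}
	1+|y_k|\le e^{Z_k}\le c\,(1+\Omega_k)^\theta\qquad\forall\, k\ge0.
\end{equation}

Fix a positive $w^*\le\min\{\delta_1,e^{-2aL}\}$ such that Lemmas~\ref{lem:clean} and~\ref{lem:dirty} apply for $\bar w\le w^*$.
If $b>0$, then $b\ge1/2$.
In this case, and also if $\bar w>w^*$, the sequence $\Omega_k$ is bounded below by a positive constant, so \eqref{eq:large} implies \eqref{eq:iss-y}.
From now on, let $b=0$ and $\bar w\le w^*$.
Then $\ell^*=1$.

\paragraph{Small synchronized states:}
Call an index $s$ \emph{synchronized} if a passive block starts at $t_s$ with an empty buffer, the sensor is in $\Ramp(0)$, and $|y_s|\le\delta_1$.
In that case $g_{s+1}=0$, and an epoch starts at $s+1$ with $Y_0\le e^a(|y_s|+\bar w)\le\delta$.
By Lemmas~\ref{lem:clean} and~\ref{lem:balance}, every later block is accepted.
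The actual loop therefore agrees with the passive loop forever, and
\begin{equation}\label{eq:sync}
	|y_k|\le c\,\bigl(e^{-\lambda_0(k-s)}|y_s|\bigr)^{1/4}+c\,\bar w^{1/16}\qquad\forall\, k\ge s.
\end{equation}
If $|y_0|+\mu_0\le\delta_1$, then the memories are nominal, the index $0$ is synchronized, and \eqref{eq:sync} gives \eqref{eq:iss-y}.

\paragraph{Resynchronization:}
Suppose now that $|y_0|+\mu_0>\delta_1$, and let $k^*$ be the first index with $e^{-\lambda_1k^*}(|y_0|+\mu_0)\le1$.
For $k<k^*$, the bound \eqref{eq:iss-y} follows from \eqref{eq:large}.
For $k\ge k^*$, \eqref{eq:large} gives $Z_k\le c$.
We claim that
\begin{equation}\label{eq:resync}
	|y_k|\le c\,e^{-\lambda_1(k-k^*)/4}+c\,\bar w^{1/16}\qquad\forall\, k\ge k^*.
\end{equation}
This implies \eqref{eq:iss-y}, because $e^{\lambda_1k^*}\le c\,(|y_0|+\mu_0)$.

Since $Z_k\le c$, a bounded number of samples after $k^*$ can be absorbed into the constant in \eqref{eq:resync}.
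For the same reason, a complete block starts at some index $s\in[k^*,k^*+c]$.

Suppose that this block is active.
By Lemmas~\ref{lem:coarse} and~\ref{lem:safe} with $\ell^*=1$, a synchronized index occurs within a bounded number of samples.
Then \eqref{eq:sync} gives \eqref{eq:resync}.

Suppose instead that the block is passive, and apply Lemma~\ref{lem:dirty} to the passive loop started at $t_s$.
If that loop never enters $\Alarm$, then all blocks are accepted by Lemma~\ref{lem:balance}, and Lemma~\ref{lem:dirty} gives \eqref{eq:resync}.
Otherwise, the passive loop sends only zeros after $t_{s+K}$.
The actual loop then starts an active block no later than $t_{s+K+2L}$, and the preceding case applies.
This proves \eqref{eq:iss-y}.

\paragraph{The continuous-time state:}
By \eqref{eq:sampled}, $|g_k|\le c\,(|y_k|+|y_{k-1}|+\bar w)$.
The component $x-\Pi x$ solves an exponentially stable linear system driven by $u$ and $d$.
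Hence there is a $\lambda_2>0$ such that, for $t\in[t_k,t_{k+1})$,
\begin{equation}\label{eq:lift}
	|x(t)|\le c\,\Bigl(e^{-\lambda_2k}|x_0|+\|d\|+\|v\|+\sum_{j=0}^{k+1}e^{-\lambda_2(k-j)}|y_j|\Bigr).
\end{equation}
The function $\gamma_0(s):=s^{1/\theta}+s^\theta$ satisfies $s\le\gamma_0(s)$ and $\gamma_0(s+s')\le c\,(\gamma_0(s)+\gamma_0(s'))$.
It also satisfies $\xi^\theta\gamma_0(s)\le\gamma_0(\xi s)\le\xi^{1/\theta}\gamma_0(s)$ for $\xi\in(0,1]$.
Substituting \eqref{eq:iss-y} and $|y_0|\le c\,(|x_0|+\|v\|)$ into \eqref{eq:lift} and summing the geometric series therefore gives \eqref{eq:iss} for a sufficiently small $\lambda>0$.
\qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{ssec:proof-conv}
Let $\bar x_k(\varrho,b_0)$ be the supremum of $|\Pi x(t_k)|$ over all $x_0\in X$ with $|x_0|\le\varrho$ and all error sequences with $b\le b_0$.
We claim that, for every $\eta>0$, there are a finite $b_0$ and infinitely many $k$ such that
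\begin{equation}\label{eq:lower}
	\bar x_k(\varrho,b_0)\ge\varrho\,e^{(h-C(p)-\eta)k/n}\qquad\forall\,\varrho>0.
\end{equation}

For $p<1/2$, we use a counting argument of the kind found in \cite{SFN}.
Let $k$ be a multiple of an integer $j$.
Let $\cZ\subset\cA^k$ consist of the words with exactly $\lfloor pj\rfloor$ nonzero symbols in each of their $k/j$ consecutive segments of length $j$.
By Stirling's formula, $\cZ$ has at least $M^ke^{-(C(p)+\eta)k}$ elements if $j$ is large.
For $z\in\cZ$, let the channel deliver $o_t=i_t+z_t\bmod M$ for $t\le k$ and make no later errors.
The burst size is then at most $b_0:=2j$.

For a fixed $x_0$, different words $z$ give different received words, since the transmitted symbols agree up to and including the first position at which the words $z$ differ.
A received word $o$ determines the input, so $\Pi x(t_k)=F^kx_0+\xi(o)$ for some vector $\xi(o)\in X$.
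Every point of the ball of radius $\varrho$ in $X$ thus lies in at least $M^ke^{-(C(p)+\eta)k}$ of the $M^k$ sets
\[
	\{x_0\in X:|F^kx_0+\xi(o)|\le\bar x_k(\varrho,b_0)\}.
\]
Comparing volumes gives $e^{-(C(p)+\eta)k}\varrho^n\le e^{-hk}\,\bar x_k(\varrho,b_0)^n$, which is \eqref{eq:lower}.

For $p\ge1/2$, choose $x_0\in X$ with $|x_0|=\varrho$ and $|F^kx_0|=\varrho\|F^k\|\ge\varrho e^{hk/n}$.
Run two loops from $x_0$ and $-x_0$.
Deliver to both controllers the symbol of the first sensor at odd indices and that of the second sensor at even indices.
Neither loop has two consecutive errors, so both have $b\le1/2$.
The two inputs coincide, so one of the solutions satisfies $|\Pi x(t_k)|\ge|F^kx_0|$.
This gives \eqref{eq:lower} with $b_0=1/2$.

Part b) follows from \eqref{eq:lower} with $\varrho=1$ and $\eta<h-C(p)$.
For part a), take $\eta<n\lambda\tau_s$ and $\varrho=e^{\lambda t_k}$.
Then \eqref{eq:iss} would keep the left-hand side of \eqref{eq:lower} bounded, whereas the right-hand side tends to infinity.

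For part c), let the channel deliver $0$ at the first $\lfloor b_0\rfloor$ transmissions and make no later errors.
Then $b\le b_0$, and the input on $[0,b_0\tau_s]$ does not depend on the initial state.
Choose a unit vector $x_0$ with $|e^{Ab_0\tau_s}x_0|=\|e^{Ab_0\tau_s}\|$.
One of the solutions from $\pm x_0$ satisfies the claimed bound.
\qed

\subsection{Proof of Corollary~\ref{cor:random}}\label{ssec:proof-cor}
Take $\bar w$ to be a deterministic bound in \eqref{eq:sampled}.
Let $b(l,k)$ be the burst size of the errors at $t_{l+1},\ldots,t_k$, and let $\ell^*(l,k)$ be the corresponding level in \eqref{eq:safe}.
By time invariance and causality, Lemma~\ref{lem:coarse} applies on $[t_l,t_k]$ with $\ell^*(l,k)$ in place of $\ell^*$.
Since $p_0<p$, there is a $\kappa_1>0$ with $(1-p_0+p_0e^{\kappa_1})e^{-\kappa_1p}\le1$.
Markov's inequality and a union bound then give
\[
	\mathbb{P}\bigl(b(l,k)\ge s\bigr)\le(k-l)^2e^{-\kappa_1s}\qquad\forall\, s>0.
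\]

Fix $k$, let $\eta:=1/(8c_1^2)$, and let $T\ge Z_0/\eta$ be a positive integer.
For $j\ge0$, put $l_j:=\max\{k-2^jT,0\}$.
By \eqref{eq:S} and the last inequality, the event
\[
	\ell^*(l_j,k)\le\eta\,2^jT\qquad\forall\, j\ge0
\]
fails with probability at most $c'e^{-\kappa_2T}$.
Here $c'$ and $\kappa_2>0$ are independent of $k$ and $T$, and $\kappa_2$ is also independent of $\bar w$ and the initial data.

On this event, $Z_{l_j}\le3c_1\eta\,2^jT$ for all $j$, by downward induction.
The bound is immediate if $l_j=0$, and it follows from \eqref{eq:coarse1} if $l_{j+1}=0<l_j$.
If $l_{j+1}>0$, then
\[
	l_j-l_{j+1}=2^jT\ge c_1(3c_1+1)\eta\,2^{j+1}T\ge c_1\bigl(Z_{l_{j+1}}+\ell^*(l_{j+1},k)\bigr),
\]
so it follows from \eqref{eq:coarse2}.
One more application of \eqref{eq:coarse1} gives $Z_k\le c_1(3c_1+1)\eta T\le T$.
Hence $\sup_k\mathbb{E}|y_k|^\kappa<\infty$ for $0<\kappa<\min\{\kappa_2,1\}$.
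The claim follows from \eqref{eq:lift} and the subadditivity of $s\mapsto s^\kappa$.
\qed

\section{Example}\label{sec:ex}
The system simulated in \cite{ZY} has
\[
	A=\begin{bmatrix}1&0\\0&-1.5\end{bmatrix},\qquad
	B=\begin{bmatrix}1\\0.5\end{bmatrix},\qquad
	D=\begin{bmatrix}1\\0\end{bmatrix},\qquad \tau_s=0.1,
\]
so $h=0.1$.
The design in \cite{ZY} uses $27$ symbols and an error-free channel.

For $M=2$, we have $C(0.28)\approx0.1002$ and $C(0.281)\approx0.0993$.
By Theorem~\ref{thm:main}, one bit per sample suffices for ISS even if an adversary flips $28\%$ of the bits.
By Theorem~\ref{thm:conv}, no strategy tolerates $28.1\%$.
For $M=4$, we have $C(p)>\ln2-\frac12\ln3\approx0.1438$ for all $p<1/2$.
Four symbols therefore suffice for any given error rate below one half, and no alphabet suffices at one half.

\section{Conclusion}\label{sec:end}
For a stabilizable linear system that is not asymptotically stable in open loop, ISS with exponential transients under adversarial symbol errors of rate $p$ can be achieved exactly when $h<C(p)$.
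The threshold is the same whether or not the devices start synchronized, have a reverse link, or know a bound on the disturbance.

Theorem~\ref{thm:main} is an existence result: its codes come from a probabilistic argument, and its constants are large.
Efficient codes, output feedback, zero-order-hold actuation, and errors in the model are not treated here.
We also leave open whether ISS with slower transients is possible when $h=C(p)$ and $p>0$.

\appendix
\section{Proofs of technical lemmas}\label{appx}

\subsection{Proof of Lemma~\ref{lem:safe}}
Write $E=E_\ell$.
By \eqref{eq:safe} and \eqref{eq:Q}, we have $b\le\varepsilon T$ and $\bar w\le e^{-2aT}E<E/2$.
Every command of the block has norm at least $E$, so it is read correctly.
In particular, the stop puts the sensor in $\Ramp(0)$ at $t_{s+T}$, whatever happened at $t_{s+T-1}$.
By \eqref{eq:sampled} and \eqref{eq:corr},
\begin{equation}\label{eq:block-end}
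	|y_{s+T}|\le|F^T(y_s-E\hat q)|+e^{aT}\bar w\le|F^T(y_s-E\hat q)|+e^{-aT}E.
\end{equation}

Suppose that $|y_s|\le E$.
For $1\le t\le T-2$, we have $|\iota_{s+t}|\le4^QE$, and \eqref{eq:growth} gives
\[
	|y_{s+t}|\le e^{aT}(1+4^Q)E\le\Gamma E^2.
\]
The sensor therefore applies (A2) at $t_{s+1}$ and (A3) at $t_{s+2},\ldots,t_{s+T-2}$.
It sends the message $q_T(y_s/E)$ with correct feedback, and Lemma~\ref{lem:code}\,a) gives $\hat q=q_T(y_s/E)$.
By Lemma~\ref{lem:cover} and \eqref{eq:block-end}, $|y_{s+T}|\le2e^{-\alpha T}E$.
By \eqref{eq:level} and \eqref{eq:Q}, $E_{\ell^+}\ge4^{-2Q\zeta T}E\ge e^{-\alpha T/2}E$.
Part a) now follows from \eqref{eq:L}.

Suppose that $|y_s|>E$.
Then the sensor applies (A4), and sends $0$, at $t_{s+1},\ldots,t_{s+T-2}$.
At most $pT+b<(p+2\varepsilon)T$ of the corresponding received symbols are nonzero, so the block is rejected by Lemma~\ref{lem:code}\,b).
Hence $\hat q=0$, and \eqref{eq:block-end} gives $|y_{s+T}|\le e^{2aT}|y_s|$.
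Part b) follows because $E_{\ell^+}=4^{QT}E\ge e^{4aT}E$.

\subsection{Proof of Lemma~\ref{lem:lost}}
A nonzero symbol sent under (P1) or (P2) requires $|y_k|\le1$.
A nonzero symbol sent under (A2) or (A3) requires $|y_k|\le\Gamma E_\ell^2$, where $\ell$ is the level that the sensor has read, so that $E_\ell\le2|\iota_k|$.
No other rule sends a nonzero symbol.
Hence, in every state of the sensor,
\begin{equation}\label{eq:nonzero}
	i_k\ne0\quad\Longrightarrow\quad|y_k|\le1+4\Gamma|\iota_k|^2.
\end{equation}
A block of level below $\ell^*$ has length at most $c\,\ell^*$.
By \eqref{eq:g-bnd} and \eqref{eq:safe}, its innovations are bounded by a number $G=e^{c\ell^*}$.
If such a block starts at $t_s$ and the sensor sends a nonzero symbol in it, then \eqref{eq:nonzero} and the first inequality in \eqref{eq:growth} give $\ln(1+|y_s|)\le c_0\ell^*$ for some constant $c_0\ge Q\ln4+1$.
With this $c_0$, the sensor sends only zeros in lost blocks.

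Consider a finite string of consecutive lost blocks, and remove its last block.
Let $T_{\rm a}$ and $T_{\rm r}$ be the total lengths of the accepted and the rejected blocks that remain.
The removed block has level below $\ell^*$, so \eqref{eq:level} and \eqref{eq:Q} give
\begin{equation}\label{eq:Tr}
	T_{\rm r}\le\ell^*+2\zeta T_{\rm a}\le\ell^*+\varepsilon T_{\rm a}.
\end{equation}
An accepted block of length $T$ contains at least $(p+2\varepsilon)T$ nonzero received symbols.
This holds by definition for passive blocks and by Lemma~\ref{lem:code}\,b) for active ones.
In a lost block, all these symbols are errors, so \eqref{eq:burst} gives
\[
	(p+2\varepsilon)T_{\rm a}\le p\,(T_{\rm a}+T_{\rm r})+b.
\]
Together with \eqref{eq:Tr}, this yields $\varepsilon T_{\rm a}\le\ell^*+b\le c\,\ell^*$.
Hence the whole string, including its last block, has length at most $c\,\ell^*$.
In particular, there is no infinite string of lost blocks.
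The bound on the increase of $\ln(1+|y_k|)$ follows from the second inequality in \eqref{eq:growth}.

\subsection{Proof of Lemma~\ref{lem:coarse}}
Consider a block that starts at $t_s$, or the initial block with $s=0$.
It lasts at most $c\,(Z_s+1)$ samples.
By \eqref{eq:level}, \eqref{eq:growth}, \eqref{eq:g-bnd}, and \eqref{eq:S},
\begin{equation}\label{eq:one-block}
	Z_k\le c\,(Z_s+\ell^*)
\end{equation}
throughout the block and at the start of the next one.

We first follow the loop from a complete block of level at least $\ell^*$ that starts at $t_s$; note that $\ell^*\le Z_s$.
By Lemma~\ref{lem:safe}\,b), a searching block is followed by a searching or a stabilizing block.
After searching blocks of total length $T$, the level has increased by $T$, and the ratio of $|y_k|$ to the radius has decreased by a factor of at least $e^{2aT}$.
The next block can be searching only if this ratio still exceeds $1$, which forces $2aT\le Z_s$.
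Applying \eqref{eq:one-block} to the last searching block, we see that a stabilizing block starts within $c\,(Z_s+1)$ samples, with $Z_k\le c\,(Z_s+1)$ up to that time.

By Lemma~\ref{lem:safe}\,a), the blocks then remain stabilizing until the level falls below $\ell^*$.
Each of them, except possibly the last, lowers the level by at least $\zeta$ times its length.
Their total length is thus at most $c\,(Z_s+1)$.
Since each of them starts with $|y_k|$ at most its radius, \eqref{eq:one-block} shows that $Z_k\le c\,(Z_s+1)$ continues to hold.
This proves the last statement of the lemma.

Call a complete block \emph{settled} if its level is below $\ell^*$ and it is not lost.
At the start of a settled block, $Z_k\le(c_0+1)\ell^*$.
The block that follows the last stabilizing block above is settled, because it starts with $|y_k|\le E_{\ell^*}$ and $c_0\ge Q\ln4+1$.

Now start from an arbitrary complete block at $t_s$.
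By Lemma~\ref{lem:lost}, a block that is not lost starts within $c\,\ell^*$ samples, and $Z_k\le Z_s+c\,\ell^*$ until then.
This block is settled or has level at least $\ell^*$.
In either case, a settled block starts within $c\,(Z_s+\ell^*)$ samples of $t_s$, and $Z_k\le c\,(Z_s+\ell^*)$ until then.

Apply this statement to the first complete block.
By \eqref{eq:one-block}, the first settled block starts within $c\,(Z_0+\ell^*)$ samples, and $Z_k\le c\,(Z_0+\ell^*)$ before it.
Next, apply the statement to every block that follows a settled one.
By \eqref{eq:one-block}, such a block starts with $Z_k\le c\,\ell^*$.
Hence $Z_k\le c\,\ell^*$ from the first settled block onward.
This proves \eqref{eq:coarse1} and \eqref{eq:coarse2}.

\subsection{Proof of Lemma~\ref{lem:clean}}
Let $k_0<k_1<\cdots$ be the starting indices of successive epochs, and put $Y_j:=|y_{k_j}|+\bar w$.
Assume that $\bar w\le1$.
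No packet ends with a one, so no input follows the ones at the beginning of an epoch.
If $Y_j\le\delta$, then \eqref{eq:growth} gives, successively for $t=0,\ldots,m-1$,
\[
	|y_{k_j+t}|\le e^{at}\delta\le r^m\le r^{t+1}.
\]
The epoch then begins with $m$ ones, which proves the first claim.

Consider an epoch that begins with exactly $\nu$ ones, where $m\le\nu\le\infty$.
This run is maximal in the buffer as well.
If $\nu$ is finite, then the run is followed by a payload of order $\nu$, which is completed or aborted.
In both cases the last symbol is $0$, and the next epoch starts at $k_{j+1}\le k_j+(m+1)\nu$.
A packet can end only at the $(m\nu)$th symbol after the run, so $g_k=0$ for $k_j<k<k_{j+1}$.

\paragraph{Within an epoch.}
Let $k=k_j+t<k_{j+1}$.
By \eqref{eq:growth}, $|y_k|\le e^{at}Y_j$.
If the sensor does not abort at $t_k$, then $y_k$ has passed the test in (P1) or the test in (P2).
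By \eqref{eq:kick-bnd}, either test gives $|y_k|\le e^{-at}$.
If it aborts, then $y_{k-1}$ has passed such a test.
In all cases $|y_k|\le c\,(e^{-at}+\bar w)$.
Since $\min\{s,s'\}\le s^{1/4}(s')^{3/4}$, we obtain
\begin{equation}\label{eq:in-epoch}
	|y_{k_j+t}|\le c\,\bigl(Y_j^{1/4}e^{-at/2}+\bar w\bigr).
\end{equation}

We next bound $Y_{j+1}$ when $\nu$ is finite.

\paragraph{Case 1: $\bar w\le r^{2\nu}$.}
The encoded sample is $y_{k_j+\nu-1}$, and its norm is at most $r^\nu$.
During the payload, \eqref{eq:growth} gives $|y_k|\le2e^{am\nu}r^\nu\le r^{\nu/2}$, so the payload is completed.
The input \eqref{eq:kick} takes effect at $k_{j+1}$, which is $m\nu+1$ samples after the encoded one.
By Lemma~\ref{lem:cover} and \eqref{eq:m},
\[
	Y_{j+1}\le r^\nu e^{-\alpha(m\nu+1)}+e^{a(m\nu+1)}r^{2\nu}\le2e^{-\alpha m\nu}r^\nu\le e^{-(5a+1)\nu}r^\nu\le\delta.
\]
The test in (P1) failed at $k_j+\nu$, so $r^{\nu+1}<e^{a\nu}Y_j$.
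Since $1/r=e^{4am}\le e^{4a\nu}$, this gives $r^\nu<e^{5a\nu}Y_j$.
Therefore
\[
	Y_{j+1}\le e^{-\nu}Y_j=e^{-\lambda_0(k_{j+1}-k_j)}Y_j.
\]

\paragraph{Case 2: $\bar w>r^{2\nu}$.}
The sample $y_{k_{j+1}-2}$ has passed either the last successful test in (P1) or a test in (P2), so its norm is at most $r^{\nu/2}$.
By \eqref{eq:kick-bnd}, also $|g_{k_{j+1}}|\le r^{\nu/2}$.
Hence
\[
	Y_{j+1}\le c\,(r^{\nu/2}+\bar w)\le c\,\bar w^{1/4},
\]
which is at most $\delta$ for small $\bar w$.

In both cases the next epoch begins with $m$ ones.
By induction, the sensor never enters $\Alarm$, and
\[
	Y_j\le\max\bigl\{e^{-\lambda_0(k_j-k_0)}Y_0,\ c\,\bar w^{1/4}\bigr\}.
\]
Substituting this into \eqref{eq:in-epoch} and using $\lambda_0\le a$ gives \eqref{eq:clean}.

\subsection{Proof of Lemma~\ref{lem:dirty}}
In the passive loop, the sensor never leaves $\Alarm$.
We may assume that it is not in $\Alarm$ after $t_m$.
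Its initial state is then a $\Ramp$ or a $\Payload$ state.
Let $k_0\ge2$ be the first index such that it enters $\Ramp(0)$ at $t_{k_0-1}$, with $k_0=\infty$ if there is none.
If $k_0$ is finite, then the symbol at $t_{k_0-1}$ is $0$, so an epoch starts at $k_0$.

Before $k_0$, the sensor sends a possibly empty run of ones, followed by part of at most one payload.
If this payload has order $\nu$, then it ends no later than index $(m+1)\nu$.
The tests in (P1) and (P2), together with \eqref{eq:kick-bnd}, therefore give
\[
	|y_k|\le e^{-ak}\qquad\text{for }1\le k\le k_0-2.
\]

The controller may recognize a false packet, of some order $\nu'$, that ends at an index $k$ with $1\le k<k_0$.
The run of ones in this packet cannot begin after index $1$, since it would then lie inside the payload.
Hence $k\le(m+1)\nu'$, and \eqref{eq:kick-bnd} gives $|g_{k+1}|\le e^{-ak}$.
It follows that, if $k_0\ge3$, then
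\begin{equation}\label{eq:dirty}
	|y_k|\le c\,(e^{-ak}+\bar w)\qquad\text{for }1\le k\le k_0.
\end{equation}
This proves the lemma when $k_0=\infty$.

Let $k_0$ be finite, and put $Y_0:=|y_{k_0}|+\bar w$.
By \eqref{eq:dirty}, there is an integer $K_0\ge3$ such that $Y_0\le\delta$ whenever $k_0\ge K_0$ and $\bar w$ is small.
In that case the epoch begins with $m$ ones.
If $k_0<K_0$, then either the sensor is in $\Alarm$ after $t_K$, where $K:=K_0+m$, or the epoch begins with $m$ ones and hence $Y_0\le2$.
Thus, unless the first alternative of the lemma holds, Lemma~\ref{lem:clean} applies with $Y_0\le c\,(e^{-ak_0}+\bar w)$.
The claimed bound follows from \eqref{eq:clean} and \eqref{eq:dirty}.

\subsection{Proof of Lemma~\ref{lem:balance}}
Since the sensor never enters $\Alarm$, every abort is followed by at least $m$ ones.
Apart from an initial piece of length at most $m$, the transmitted stream can therefore be cut into pieces of three kinds:
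\begin{itemize}
\item a single one;
\item a word of $\cW$;
\item an aborted word, of length at most $m$, together with the next $m$ ones.
\end{itemize}
Each such piece has length at most $2m$, and a fraction of at least $\frac12-\frac1m$ of its symbols is nonzero.
Among any $L$ consecutive symbols, at least $L-4m$ belong to pieces of these kinds that lie entirely within the window.
The claim follows from \eqref{eq:L}.

\begin{thebibliography}{99}

\bibitem{NFZE}
G.~N. Nair, F.~Fagnani, S.~Zampieri, and R.~J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proc. IEEE}, vol.~95, no.~1, 2007.

\bibitem{HOV}
J.~P. Hespanha, A.~Ortega, and L.~Vasudevan, ``Towards the control of linear systems with minimum bit-rate,'' in \emph{Proc. Int. Symp. Mathematical Theory of Networks and Systems}, 2002.

\bibitem{TM}
S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, 2004.

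\bibitem{BL}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.

\bibitem{Sontag}
E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~4, 1989.

\bibitem{LN}
D.~Liberzon and D.~Ne\v{s}i\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~5, 2007.

\bibitem{SL}
Y.~Sharon and D.~Liberzon, ``Input to state stabilizing controller for systems with coarse quantization,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~4, 2012.

\bibitem{ZY}
M.~Zamani and G.~Yang, ``Input-to-state stabilization of linear systems under data-rate constraints,'' arXiv:2603.28016, 2026.

\bibitem{KN}
T.~Kameneva and D.~Ne\v{s}i\'c, ``Robustness of quantized control systems with mismatch between coder/decoder initializations,'' \emph{Automatica}, vol.~45, no.~3, 2009.

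\bibitem{Yuksel}
S.~Y\"uksel, ``Characterization of information channels for asymptotic mean stationarity and stochastic stability of nonstationary/unstable linear systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.

\bibitem{SM}
A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link,'' Part~I: \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006; Part~II: arXiv:cs/0610146.

\bibitem{MS}
A.~S. Matveev and A.~V. Savkin, ``Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels,'' \emph{Int. J. Control}, vol.~80, no.~2, 2007.

\bibitem{SFN}
A.~Saberi, F.~Farokhi, and G.~N. Nair, ``Zero-error feedback capacity for bounded stabilization and finite-state additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~10, 2022.

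\bibitem{Elias}
P.~Elias, ``Error-correcting codes for list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, 1991.

\bibitem{Ahlswede}
R.~Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~25, 1973.

\bibitem{BNZ}
S.~Borade, B.~Nakibo\u{g}lu, and L.~Zheng, ``Unequal error protection: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.

\bibitem{KPRS}
V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke, ``Exact minimum number of bits to stabilize a linear system,'' arXiv:1807.07686, 2018.

\bibitem{Dijkstra}
E.~W. Dijkstra, ``Self-stabilizing systems in spite of distributed control,'' \emph{Commun. ACM}, vol.~17, no.~11, 1974.

\bibitem{DT}
C.~De~Persis and P.~Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~11, 2015.

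\bibitem{Martins}
N.~C. Martins, ``Finite gain $l_p$ stabilization requires analog control,'' \emph{Syst. Control Lett.}, vol.~55, no.~11, 2006.

\bibitem{Berlekamp}
E.~R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, Massachusetts Institute of Technology, 1964.

\end{thebibliography}

\end{document}
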